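# The Unrestricted Two-Way Relay Channel with Any Deterministic Uplink: A Decomposition of the Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete memoryless two-way relay channel without direct links when the users may adapt their inputs to their past outputs. For any deterministic uplink and any downlink, the capacity region is shown to be the intersection of a single-letter downlink region with the capacity region of the two-way channel in which both users see the uplink output. The result extends to $L$ users with full data exchange, and it removes the assumption of restricted encoders from the capacity theorems of Ong and Johnson. The two-way channel region has no known single-letter form in general. For two users, we prove that the single-letter cut-set bound with dependent inputs is the capacity region whenever a deterministic uplink operates in parallel with enough copies of one fixed link. We also show that, for deterministic uplinks, restricting the encoders can reduce the rates by a factor arbitrarily close to $L$, and by no more.

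## I. Introduction

In the two-way relay channel (TWRC) [1], two users who cannot hear each other exchange messages with the help of a relay. They reach the relay over a multiple-access channel, the *uplink*, and hear it over a broadcast channel, the *downlink*. The capacity region is known for finite-field adder channels [2] and for linear deterministic channels [3]. For Gaussian channels it is known to within half a bit [4].

Ong and Johnson [5] found the capacity region for any deterministic uplink and any downlink, and then extended their theorem to any number of users [6]. Both results assume a *restricted* channel, in which a user's inputs depend on its message alone. The assumption matters: Fong and Yeung [7] gave a TWRC whose capacity region grows when it is dropped. It is also known that a noiseless downlink of sufficient rate turns the unrestricted TWRC into Shannon's two-way channel [8] with a common output [5, Sec. VI], [9]. This observation says nothing about a downlink of limited capacity, where the feedback needed for adaptation appears to compete with the data.

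In this paper we show that there is no such competition. We consider channels with finite alphabets where (i) the uplink is any deterministic function, (ii) the downlink is any memoryless channel, and (iii) there are $L\ge2$ users, any subset of whom may adapt, and each wants all the messages. Theorem 1 states that

$$\mathcal C=\mathcal C_{\rm up}\cap\mathcal R_{\rm down}.$$

Here $\mathcal C_{\rm up}$ is the capacity region when every user sees the uplink output directly, and $\mathcal R_{\rm down}$ is the downlink region of the restricted theorems. The theorems of [5] and [6] are the case in which no user adapts. To our knowledge, the unrestricted region had not been characterized for general downlinks.

The formula is not single-letter in general. For the binary multiplier uplink, evaluating $\mathcal C_{\rm up}$ is a long-standing open problem [8], [10]–[12], and we do not solve it. We do obtain single-letter regions for a class of two-user channels on which adaptation can help. Theorem 2 shows that any deterministic uplink, placed in parallel with an explicit number of copies of a fixed link, attains the cut-set bound with arbitrarily dependent inputs. Theorem 3 finds the largest factor by which the restriction can reduce the rates.

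As in [5, Sec. V], our relay maps what it receives directly to a codeword. The users decode with side information, as in Tuncel's Slepian–Wolf coding over broadcast channels [13]. We run many copies of an adaptive code side by side, as in network equivalence arguments [14], and we stagger them so that each downlink block serves all steps of the code together. The load on the downlink is then the conditional entropy of a complete output sequence. For a deterministic uplink, this is at most the entropy of the messages that the user wants.

Section III gives outer and inner bounds for all uplinks, and Section IV proves the decomposition. Section V gives the single-letter regions, and Section VI compares the restricted and unrestricted channels.

## II. Channel Model

Nodes $1,\dots,L$ are the users and node $0$ is the relay. The TWRC is the case $L=2$. Node $i$ has input $X_i$ and output $Y_i$. All alphabets are finite, and logarithms are to base 2. The channel is memoryless with law

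$$p^*(y_0|x_1,\dots,x_L)\,p^*(y_1,\dots,y_L|x_0).$$

The uplink is *deterministic* if $Y_0=f(X_1,\dots,X_L)$ for some function $f$. When convenient, we write each of the two links as a function of its inputs and its own i.i.d. noise.

Fix a set $\mathcal A\subseteq\{1,\dots,L\}$ of *adaptive* users. A code of length $n$ has:

1. independent messages $W_i$, uniform on $\{1,\dots,M_i\}$;
2. user encoders $X_{i,t}=g_{i,t}(W_i,Y_i^{t-1})$ for $i\in\mathcal A$, and $X_{i,t}=g_{i,t}(W_i)$ for $i\notin\mathcal A$;
3. relay encoders $X_{0,t}=g_{0,t}(Y_0^{t-1})$;
4. a decoder at each user $j$, which estimates all other messages from $(W_j,Y_j^n)$.

A tuple $\boldsymbol R=(R_1,\dots,R_L)\in\mathbb R_+^L$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with $M_i\ge2^{nR_i}$ has probability at most $\epsilon$ that any user errs. The capacity region $\mathcal C^{\mathcal A}$ is the closure of the set of achievable tuples. Message sets can be reduced to any smaller sizes without increasing the error probability, as one sees by averaging over random subsets.

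The *common-output channel* is obtained by deleting the relay and the downlink and setting $Y_1=\dots=Y_L=Y_0$. We denote its capacity region by $\mathcal C^{\mathcal A}_{\rm up}$. This region depends only on the uplink.

The restricted channel has $\mathcal A=\emptyset$. For the unrestricted channel, where all users adapt, we omit the superscript. We write $R_{-j}=\sum_{i\ne j}R_i$. For random variables, $W_{-j}$ denotes the tuple of the $W_i$ over all users $i\neq j$, and similarly for $X_{-j}$.

## III. Capacity Outer Bound and Inner Bound

The bounds in this section hold for every uplink. Let

$$\mathcal R_{\rm down}\triangleq\big\{\boldsymbol R\in\mathbb R_+^L:\ R_{-j}\le I(X_0;Y_j)\text{ for all }j,\text{ for some }p(x_0)\big\}.$$

This set is compact. For $L=2$ it is the region $\mathcal R_2$ of [5].

**Lemma 1.** $\mathcal C^{\mathcal A}\subseteq\mathcal C^{\mathcal A}_{\rm up}\cap\mathcal R_{\rm down}$.

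*Proof.* Take a code with error probability at most $\epsilon$. Fix a downlink noise sequence for which the conditional error probability is at most $\epsilon$. With this sequence fixed, a user who sees $Y_0^t$ can compute $X_0^t$ and hence its own $Y_i^t$. The code therefore runs on the common-output channel, with the same adaptive users. This gives $\mathcal C^{\mathcal A}\subseteq\mathcal C^{\mathcal A}_{\rm up}$.

For the original code, Fano's inequality and memorylessness give

$$(1-\epsilon)nR_{-j}-1\le I(W_{-j};Y_j^n|W_j)\le\sum_{t=1}^n\big[H(Y_{j,t})-H(Y_{j,t}|X_{0,t})\big].$$

By concavity, the sum is at most $nI(X_0;Y_j)$, where $p(x_0)$ is the average of the laws of the $X_{0,t}$. This distribution is the same for every $j$. Letting $n\to\infty$ and $\epsilon\to0$ gives $\boldsymbol R\in\mathcal R_{\rm down}$. ∎

Define the noise entropy of the uplink as

$$h\triangleq\max_{x_1,\dots,x_L}H(Y_0|X_1=x_1,\dots,X_L=x_L).$$

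**Lemma 2.** If $\boldsymbol R\in\mathcal C^{\mathcal A}_{\rm up}$, and some $p(x_0)$ satisfies

$$R_{-j}+h\le I(X_0;Y_j)\quad\text{for all }j,\tag{1}$$

then $\boldsymbol R\in\mathcal C^{\mathcal A}$.

We prove Lemma 2 in the next section. A similar noise-entropy penalty appears, for non-adaptive codes, in the hash-and-forward bound of Yılmaz and Knopp [9].

## IV. The Capacity of the Unrestricted Channel with a Deterministic Uplink

A deterministic uplink has $h=0$, and the two bounds then meet.

**Theorem 1.** For any $L\ge2$, any deterministic uplink, any downlink, and any set $\mathcal A$ of adaptive users,

$$\mathcal C^{\mathcal A}=\mathcal C^{\mathcal A}_{\rm up}\cap\mathcal R_{\rm down}.$$

### A. Running Adaptive Schemes Through the Relay

An *$m$-step scheme* for the common-output channel consists of independent finite-valued random variables $U_1,\dots,U_L$ and maps

$$X_{i,t}=e_{i,t}(U_i,Y_0^{t-1}),\qquad t=1,\dots,m,$$

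where $e_{i,t}$ ignores its second argument if $i\notin\mathcal A$. We call $Y_0^m$ the *transcript*, and we set

$$H_j\triangleq H(Y_0^m|U_j)=\sum_{t=1}^mH(Y_{0,t}|U_j,Y_0^{t-1}).\tag{2}$$

One step of a scheme may carry much information for one user and little for another. Forwarding the steps one after another can therefore waste downlink capacity. The next lemma shows that only the totals in (2) matter.

**Lemma 3.** Suppose that an $m$-step scheme and a distribution $p(x_0)$ satisfy $H_j\le mI(X_0;Y_j)$ for all $j$. Fix $B\ge1$. Then $BN$ independent copies of the scheme can be run through the relay in

$$n=(B+2m-1)(m+1)N$$

channel uses, so that every user recovers all $BN$ transcripts with probability tending to one as $N\to\infty$. Users outside $\mathcal A$ remain non-adaptive.

For a noisy uplink, the transcript of a copy means the one that the scheme generates with the noise of the uplink uses allotted to that copy.

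*Proof.* Group the copies into $B$ batches of $N$. Divide time into $B+2m-1$ blocks, and each block into $m+1$ slots of $N$ channel uses.

- **Uplink.** Step $t$ of the copies in batch $b$ is performed in slot $t$ of block $b+2(t-1)$. The active slots of block $\ell$ are thus
$$\mathcal T_\ell=\{t\in\{1,\dots,m\}:1\le\ell-2(t-1)\le B\}.$$
Other slots carry constant inputs and are ignored. Let $\boldsymbol y(\ell)$ be the string of uplink outputs in the active slots of block $\ell$.

- **Relay.** For each $\ell\le B+2m-2$ and each possible value of $\boldsymbol y(\ell)$, draw an independent codeword of length $(m+1)N$ with i.i.d. entries from $p(x_0)$. In block $\ell+1$, the relay sends the codeword of $\boldsymbol y(\ell)$.

- **Users.** At the end of block $\ell+1$, each user estimates $\boldsymbol y(\ell)$. The next step of every batch served in block $\ell$ falls in block $\ell+2$, so the adaptive users have this estimate in time to compute their inputs.

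Define the *ideal process* by substituting the true earlier strings for the users' earlier estimates, in both encoding and decoding. The actual process agrees with it up to the first wrong estimate. It is therefore enough to bound the probability of a wrong estimate in the ideal process.

In the ideal process, the $BN$ copies are independent executions of the scheme. They are also independent of the relay's codebooks and of the downlink noise. Appendix A gives a decoder for $\boldsymbol y(\ell)$ whose error probability in this process tends to zero, for each user and each $\ell$. The number of blocks does not depend on $N$, so the union bound shows that the overall error probability, averaged over the codebooks, tends to zero. Some fixed codebooks do at least as well. ∎

### B. Proof of Lemma 2 and Theorem 1

Let $\boldsymbol R\in\mathcal C^{\mathcal A}_{\rm up}$ satisfy (1), and fix $\delta\in(0,1/4)$. Some achievable tuple dominates $(1-\delta)\boldsymbol R$. Hence, for all large $m$, the common-output channel has a code of length $m$ with

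$$M_i=\lfloor2^{(1-\delta)mR_i}\rfloor$$

and error probability at most $\delta$. Call it the inner code, and regard it as an $m$-step scheme with $U_i$ uniform on $\mathbb Z_{M_i}$. Then

$$\begin{aligned}H_j&=I(U_{-j};Y_0^m|U_j)+H(Y_0^m|U_1,\dots,U_L)\\&\le\sum_{i\ne j}\log M_i+mh\ \le\ mI(X_0;Y_j).\end{aligned}$$

So Lemma 3 applies.

It remains to correct the errors of the inner code. A Hamming ball of radius $4\delta N$ in $\mathbb Z_{M_i}^N$ has at most $2^NM_i^{4\delta N}$ points. Greedy selection thus gives an outer code with minimum distance greater than $4\delta N$ and at least $2^{-N}M_i^{(1-4\delta)N}$ words.

The message of user $i$ consists of one outer codeword for each batch. To each codeword the user adds an independent uniform dither, known to all users. The $N$ resulting symbols serve as the values of $U_i$ in that batch. Averaged over the dithers, these values are independent and uniform, as Lemma 3 requires.

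The inner decoders, applied to the true transcripts, fail independently from copy to copy, with probability at most $\delta$ per copy. With probability tending to one as $N\to\infty$, therefore, all users recover all transcripts and no batch has more than $2\delta N$ failed copies. Each user then removes the dithers and recovers every message by minimum-distance decoding. Fix dithers that do at least as well as the average.

The rate of user $i$ is at least

$$\frac{B\big[(1-4\delta)\log M_i-1\big]}{(B+2m-1)(m+1)}.$$

Other block lengths are reached by adding a bounded number of idle channel uses. Letting $B\to\infty$, then $m\to\infty$, then $\delta\to0$ shows that $\boldsymbol R\in\mathcal C^{\mathcal A}$. This proves Lemma 2. Theorem 1 follows from Lemma 1 and from Lemma 2 with $h=0$. ∎

**Remark 1.** For $\mathcal A=\emptyset$, each user of the common-output channel sees an ordinary multiple-access channel. So $\mathcal C^\emptyset_{\rm up}$ is given by $\sum_{i\in\mathcal S}R_i\le H(Y_0|X_{\mathcal S^c},Q)$ for all nonempty proper subsets $\mathcal S$ of the users, with inputs independent given $Q$. Theorem 1 then reduces to the theorems of [5] and [6].

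**Remark 2.** Take $L=2$ and the binary multiplier uplink $Y_0=X_1X_2$. Let

$$C_{\rm down}=\max_{p(x_0)}\min_jI(X_0;Y_j).$$

By Theorem 1, the equal-rate capacity is $\min\{C_\times,C_{\rm down}\}$, where $C_\times$ is the equal-rate capacity of the multiplying two-way channel. It is known that $0.6305\le C_\times\le0.6463$ [10], [11], and a recent computer-assisted analysis narrows this to $[0.6311,0.6391]$ [12]. In particular, the capacity is exactly $C_{\rm down}$ for every downlink with $C_{\rm down}\le0.6305$. Restricted codes cannot exceed $0.6170$ [8].

## V. Single-Letter Capacity Regions

In this section $L=2$ and both users adapt. We use Shannon's limiting expression for the two-way channel [8, Thm. 5]. For a deterministic common output, it reads as follows.

**Lemma 4 (Shannon).** $\mathcal C_{\rm up}$ is the closure of the set of pairs in $\mathbb R_+^2$ that satisfy

$$mR_1\le H(Y_0^m|U_2),\qquad mR_2\le H(Y_0^m|U_1)$$

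for some $m$ and some $m$-step scheme.

### A. Uplinks That Attain the Cut-Set Bound with Dependent Inputs

Let $\psi$ be the deterministic link on which user $i$ sends three bits $(\alpha_i,\beta_i,\gamma_i)$ and the relay receives the single bit

$$(\alpha_1+\alpha_2)(\beta_1+\beta_2)+\gamma_1+\gamma_2\pmod 2.$$

On its own, $\psi$ has $\mathcal C_{\rm up}=\mathcal C_{\rm up}^\emptyset=[0,1]^2$, like a modulo-2 adder. For a function $f$ on $\mathcal X_1\times\mathcal X_2$, let $f^{[k]}$ be the uplink made of $f$ and $k$ copies of $\psi$ in parallel, each with its own inputs.

**Theorem 2.** Let $f$ be any function on $\mathcal X_1\times\mathcal X_2$, and let $k\ge256|\mathcal X_1||\mathcal X_2|$. For any downlink, the capacity region of the unrestricted TWRC with uplink $f^{[k]}$ is the set of $(R_1,R_2)\in\mathbb R_+^2$ such that

$$\begin{aligned}R_1&\le\min\{k+H(Y|X_2),\ I(X_0;Y_2)\},\\R_2&\le\min\{k+H(Y|X_1),\ I(X_0;Y_1)\}\end{aligned}$$

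for some $p(x_0)$ and some joint distribution $p(x_1,x_2)$, where $Y=f(X_1,X_2)$.

The users will generate dependent inputs for $f$ by a secure computation on the copies of $\psi$, using the additive sharing of Goldreich, Micali, and Wigderson [15]. The outputs of this computation look almost uniform to each user, so the links lose no rate in performing it.

To keep $k$ fixed, we need a sampler whose cost per sample is bounded. Batch sampling of biased bits for secure computation was studied in [16], with a cost that grows with the precision. The following version suffices here. A *circuit* is built from constants, additions, and two-input multiplications over $\mathrm{GF}(2)$.

**Lemma 5.** Let $P$ be a distribution on $K$ letters, and let $N=4^D$ for an integer $D\ge0$. There is a circuit with at most $225KN$ multiplications whose outputs are the indicator vectors of $N$ i.i.d. samples from $P$. Its inputs are independent random bits, and all but at most $K3^D$ of them are fair.

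The proof is in Appendix B.

*Proof of Theorem 2.* By Theorem 1, it suffices to show that $\mathcal C_{\rm up}$ is the union, over $p(x_1,x_2)$, of the rectangles $R_1\le k+H(Y|X_2)$, $R_2\le k+H(Y|X_1)$. This union is compact.

For the converse, let $X_{i,t}$ be the inputs to $f$ in any scheme. Since $X_{2,t}$ is a function of $(U_2,Y_0^{t-1})$,

$$H(Y_0^m|U_2)\le\sum_{t=1}^m\big[k+H\big(f(X_{1,t},X_{2,t})\,|\,X_{2,t}\big)\big].$$

The same holds with the users exchanged. Both conditional entropies are concave in the joint input law, so averaging that law over $t$ and applying Lemma 4 gives the converse.

For achievability, fix $p(x_1,x_2)$ and $\epsilon\in(0,1)$, and put $K=|\mathcal X_1||\mathcal X_2|$. Take the circuit of Lemma 5 for this distribution. Denote its input vector by $\Omega$ and its samples by $(X_1^N,X_2^N)$.

For $j=1,2$, there is a linear map from the indicator vectors of $X_j^N$ to a string $S_j$ of

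$$n_j=\lceil N(H(X_j)+\epsilon)\rceil$$

bits, from which $X_j^N$ can be recovered with error probability $o(1)$ as $N\to\infty$. Indeed, a uniformly random linear map confuses two given typical sequences with probability $2^{-n_j}$, and the union bound applies. The strings $S_j$ are linear in the circuit's outputs, so computing them takes no further multiplications.

Since $225KN+n_1+n_2\le256KN\le kN$, we may add dummy multiplications until there are exactly

$$\mu=kN-n_1-n_2.$$

A *run* uses one copy of $\psi$ for $kN$ steps and then uses $f$ for $N$ steps. The value on each wire of the circuit is held as the sum of two shares, one at each user.

- **Inputs.** For a fair input, each user draws a fair bit as its share. For a biased input, user 1 draws the value as its share, and user 2 takes share $0$.
- **Additions.** The users add their shares locally. Constants are added by user 1.
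- **Multiplications.** To multiply $\alpha=\alpha_1+\alpha_2$ by $\beta=\beta_1+\beta_2$, user $i$ sends $(\alpha_i,\beta_i,\gamma_i)$, where $\gamma_i$ is a fresh fair bit. The output is $o=\alpha\beta+\gamma_1+\gamma_2$. The shares of $\alpha\beta$ are $\gamma_1+o$ and $\gamma_2$. Let $T$ be the string of these $\mu$ outputs.
- **Delivery.** For each bit of $S_j$, both users set $\alpha_i=\beta_i=0$ and send their shares as $\gamma_i$, with user $j$ first adding a fresh fair bit to its share. The outputs form the string $S_j+\Pi_j$, where the pad $\Pi_j$ belongs to user $j$.
- **Use of $f$.** User $j$ removes $\Pi_j$, decodes an estimate $\hat X_j^N$ from $S_j$, and sends it over $f$. Call the outputs $\hat Y^N$.

Let $U_i$ collect all the bits drawn by user $i$ in the run. The transcript of the run is

$$\Xi=(T,\ S_1+\Pi_1,\ S_2+\Pi_2,\ \hat Y^N).$$

Every bit of $(T,S_1+\Pi_1)$ equals a function of $(\Omega,U_2)$ plus its own fresh bit of user 1. These fresh bits are jointly independent of $(\Omega,U_2)$. So this part of $\Xi$ is uniform on $\mu+n_1$ bits and independent of $(\Omega,U_2)$. The rest of $\Xi$ is a function of $(\Omega,U_2)$, and $(S_2,\hat Y^N)$ is a function of $\Omega$ alone. Hence

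$$\begin{aligned}H(\Xi|U_2)&=\mu+n_1+H(S_2,\hat Y^N|U_2)\\&\ge kN-n_2+H(S_2,\hat Y^N)-I(\Omega;U_2).\end{aligned}$$

The fair part of $\Omega$ is independent of each single $U_j$, so $I(\Omega;U_j)\le K3^D=o(N)$ for $j=1,2$. The pair $(S_2,\hat Y^N)$ determines $(X_2^N,Y^N)$ with probability $1-o(1)$. Fano's inequality thus gives $H(S_2,\hat Y^N)\ge NH(X_2,Y)-o(N)$. We obtain

$$H(\Xi|U_2)\ge N\big[k+H(Y|X_2)-\epsilon-o(1)\big].\tag{3}$$

The same argument gives (3) with the indices 1 and 2 exchanged.

Now take $B+1$ periods of $kN$ channel uses, and $Bk$ independent runs indexed by $(b,l)$ with $b\le B$ and $l\le k$. Run $(b,l)$ occupies the $l$th copy of $\psi$ in period $b$, and the $l$th group of $N$ uses of $f$ in period $b+1$. All unused inputs are constant.

This is a scheme with $m=(B+1)kN$ steps, and its conditional transcript entropies are the sums of those of the runs. By (3) and Lemma 4, $\mathcal C_{\rm up}$ contains

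$$\frac B{B+1}\Big(k+H(Y|X_2)-\epsilon-o(1),\ \ k+H(Y|X_1)-\epsilon-o(1)\Big).$$

Letting $N,B\to\infty$ and $\epsilon\to0$ completes the proof. ∎

**Remark 3.** For the binary multiplier, the largest equal rates in Shannon's bounds are $0.6169\ldots$ with independent inputs and $0.6942\ldots$ with dependent inputs [8]. So, for $k\ge1024$ and every downlink, the unrestricted equal-rate capacity with uplink $f^{[k]}$ is

$$\min\{k+0.6942\ldots,\ C_{\rm down}\},$$

while the restricted one is $\min\{k+0.6169\ldots,\ C_{\rm down}\}$. Since $C_\times\le0.6463$, the region $\mathcal C_{\rm up}$ of parallel uplinks can be larger than the sum of their separate regions.

### B. Uplinks for Which Adaptation Does Not Help

We say that $f$ *contains a multiplier* if there are letters with

$$f(x_1,x_2)=f(x_1',x_2)=f(x_1,x_2')\ne f(x_1',x_2').$$

Adaptation can help only when this pattern is present. The argument below is an instance of the parallel-channel method of Hekstra and Willems [11], and we include it for completeness.

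**Corollary 1.** If the deterministic uplink $f$ contains no multiplier, then $\mathcal C=\mathcal C^\emptyset$ for every downlink.

*Proof.* View each level set of $f$ as the edge set of a bipartite graph. By assumption, every path with three edges closes into a four-cycle. Each connected component is therefore complete bipartite. Let $Z$ specify $Y_0$ together with the component that contains the edge $(X_1,X_2)$. Then $Z$ is a function of $(X_1,Y_0)$ and also a function of $(X_2,Y_0)$. Each value of $Z$ corresponds to a product set of input pairs.

In any scheme, put $Q_t=Z^{t-1}$. By induction on $t$, the pairs $(u_1,u_2)$ that give a fixed value of $Q_t$ form a product set. So $X_{1,t}$ and $X_{2,t}$ are independent given $Q_t$. Both $Q_t$ and $X_{j,t}$ are functions of $(U_j,Y_0^{t-1})$, and hence

$$H(Y_0^m|U_j)\le\sum_{t=1}^mH(Y_{0,t}|X_{j,t},Q_t),\qquad j=1,2.$$

Lemma 4 and Remark 1 now give $\mathcal C_{\rm up}=\mathcal C^\emptyset_{\rm up}$, and Theorem 1 gives the claim. ∎

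## VI. The Cost of the Restriction

We return to $L$ users and determine how much restricted encoders can lose.

**Theorem 3.** For any deterministic uplink and any downlink,

$$\mathcal C^\emptyset\subseteq\mathcal C\subseteq L\,\mathcal C^\emptyset.$$

For every $\rho<L$, there are a deterministic uplink and a downlink whose unrestricted equal-rate capacity exceeds $\rho$ times the restricted one.

*Proof.* The first inclusion is immediate. For the second, let

$$r_i=\max_{x_{-i}}\log\big|\{f(x_i,x_{-i}):x_i\in\mathcal X_i\}\big|.$$

On the common-output channel, $(W_{-i},Y_0^{t-1})$ determines the inputs of all users other than $i$ at time $t$. So $H(Y_0^n|W_{-i})\le nr_i$, and Fano's inequality gives $R_i\le r_i$ on $\mathcal C_{\rm up}$. A restricted user $i$ attains rate $r_i$ while the others hold their inputs fixed. Time sharing thus gives $\boldsymbol R/L\in\mathcal C^\emptyset_{\rm up}$ for all $\boldsymbol R\in\mathcal C_{\rm up}$. The second inclusion now follows from Theorem 1.

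For the example, take $d$ large and put $s=d^4$. Appendix C provides a function $\varphi:(\{0,1\}^d)^L\to\{1,\dots,d\}$ with the following property.

> **(P)** Fix all but two arguments of $\varphi$. Draw the remaining two independently from any laws that give each value probability at most $1/s$. Then $\varphi$ takes each of its values with probability at most $2/d$.

User $i$ sends two strings $A_i,A_i'\in\{0,1\}^d$, and user 1 also sends $\Theta\in\{1,\dots,d\}$. Write $\boldsymbol A=(A_1,\dots,A_L)$, and likewise $\boldsymbol A'$. The relay receives

$$Y_0=(\varphi(\boldsymbol A'),V),\qquad V=\begin{cases}\boldsymbol A,&\text{if }\varphi(\boldsymbol A)=\Theta,\\ *,&\text{otherwise.}\end{cases}$$

The downlink delivers $Ld$ bits noiselessly to all users.

*Unrestricted codes.* On the common-output channel, each user sends a new $d$-bit piece of its message as $A_i'$ and repeats its previous piece as $A_i$. User 1 sets $\Theta$ to the previous value of $\varphi(\boldsymbol A')$. From the second channel use on, $V$ reveals one piece of every message. By Theorem 1, $(d,\dots,d)\in\mathcal C$.

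*Restricted codes.* By Remark 1, the sum rate is at most the maximum of $\sum_iH(Y_0|X_{-i})$ over independent inputs. For such inputs,

$$H(Y_0|X_{-i})\le2\log d+H(V|A_{-i},\Theta).\tag{4}$$

Condition on $\Theta=\theta$. The $A_i$ remain independent. Call a value of $A_i$ *light* if its conditional probability is at most $1/s$. At most $s$ values are not light. Let $F_i$ be the event that $A_i$ is light, and let $E$ be the event that $\varphi(\boldsymbol A)=\theta$.

Given $A_{-i}$, we can describe $V$ by the indicators of $E$ and $F_i$, followed by $A_i$ if $E$ occurs. Thus

$$H(V|A_{-i},\Theta=\theta)\le2+\log s+d\Pr(E\cap F_i).\tag{5}$$

Since $2^d\ge s$, the restriction of the law of $A_i$ to its light values is dominated by a probability law with all entries at most $1/s$. So (P) gives $\Pr(E\cap F_i\cap F_j)\le2/d$ for $i\ne j$. Every integer $\lambda\ge0$ satisfies $\lambda\le1+\binom\lambda2$. Applying this to the number of events $E\cap F_i$ that occur, and taking expectations, we get

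$$\sum_i\Pr(E\cap F_i)\le1+L^2/d.\tag{6}$$

By (4)–(6), the restricted sum rate is at most $d+L^2+L(2+6\log d)$. The restricted equal-rate capacity is therefore at most

$$d/L+L+2+6\log d.$$

The unrestricted equal-rate capacity is at least $d$, so the ratio exceeds $\rho$ for large $d$. ∎

## Appendix A

We work in the ideal process of Lemma 3. Fix a user $j$ and a block $\ell$, and write $I_j=I(X_0;Y_j)$. Let $q_t(\cdot|u,y^{t-1})$ be the conditional law of $Y_{0,t}$ given $U_j=u$ and $Y_0^{t-1}=y^{t-1}$ in the scheme. It is chosen arbitrarily when the condition has probability zero.

For $t\in\mathcal T_\ell$ and $\nu\le N$, let $\sigma_{t,\nu}$ consist of $U_j$ and the first $t-1$ outputs in copy $\nu$ of batch $\ell-2(t-1)$. These outputs belong to blocks up to $\ell-2$, so user $j$ knows $\sigma_{t,\nu}$. It can therefore form the probability mass function

$$P_{j,\ell}(\boldsymbol y)=\prod_{t\in\mathcal T_\ell}\prod_{\nu=1}^Nq_t(y_{t,\nu}|\sigma_{t,\nu}).$$

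If $I_j=0$, then $H_j=0$. In this case $P_{j,\ell}$ is almost surely concentrated on $\boldsymbol y(\ell)$, and the user outputs the most probable string.

Suppose that $I_j>0$, and choose $0<\eta<I_j/(3m+4)$. The list

$$\mathcal L=\{\boldsymbol y:P_{j,\ell}(\boldsymbol y)\ge2^{-N(H_j+\eta)}\}$$

has at most $2^{N(H_j+\eta)}$ members. User $j$ looks for a unique member whose codeword is jointly $\eta$-typical with its received block $\ell+1$. An error requires one of three events:

- $E_1$: the string $\boldsymbol y(\ell)$ is not in $\mathcal L$.
- $E_2$: the transmitted codeword is not jointly typical with the received block.
- $E_3$: the codeword of another member of $\mathcal L$ is jointly typical with the received block.

The copies are i.i.d., so the weak law of large numbers and (2) give

$$-\frac1N\log P_{j,\ell}(\boldsymbol y(\ell))\ \longrightarrow\ \sum_{t\in\mathcal T_\ell}H(Y_{0,t}|U_j,Y_0^{t-1})\ \le\ H_j$$

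in probability. Hence $\Pr\{E_1\}\to0$. The joint asymptotic equipartition property [17, Thm. 7.6.1] gives $\Pr\{E_2\}\to0$.

The pair $(\mathcal L,\boldsymbol y(\ell))$ is independent of the codebooks and the downlink noise. Given this pair, the codeword of any other string is independent of the received block. By the same theorem, it is jointly typical with that block with probability at most $2^{-(m+1)N(I_j-3\eta)}$. Since $H_j\le mI_j$,

$$\Pr\{E_3\}\le2^{N(H_j+\eta)-(m+1)N(I_j-3\eta)}\le2^{-N(I_j-(3m+4)\eta)}\to0.$$

## Appendix B

We prove Lemma 5 in three steps.

*Step 1: four biased bits from three.* We claim that, for every $p\in[0,1]$, a circuit with at most 224 multiplications produces four i.i.d. Bernoulli$(p)$ bits from independent input bits, all but three of which are fair.

First let $p\le1/4$, and put $\tau=4p$. We use the classical fact that the binary digits of a geometric variable are independent. Take independent bits $\xi_0,\xi_1,\xi_2$ with means

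$$\frac\tau{1+\tau},\qquad\frac{\tau^2}{1+\tau^2},\qquad\tau^4.$$

Define the integer $G$ to be $4$ if $\xi_2=1$, and $\xi_0+2\xi_1$ otherwise. Then $\Pr\{G=i\}=(1-\tau)\tau^i$ for $i\le3$, so $\Pr\{G\ge i\}=\tau^i$ for $0\le i\le4$.

For $z\in\{0,1\}^4$ of weight $w$, and $0\le v\le4$, set

$$\kappa(z|v)=\sum_{i=w}^{v}(-1)^{i-w}\binom{4-w}{i-w}4^{-i},$$

where an empty sum is zero. The terms alternate in sign, starting with a positive one. The ratio of consecutive magnitudes is $(4-i)/(4(i-w+1))\le1$. So $\kappa(z|v)\ge0$.

Also, $\kappa(z|v)$ is obtained by truncating the polynomial $x^w(1-x)^{4-w}$ at degree $v$ and evaluating at $x=1/4$. These polynomials sum to the constant $1$ over $z$, so $\sum_z\kappa(z|v)=1$.

If we draw $z$ from $\kappa(\cdot|G)$, its probability is

$$\sum_{i=w}^4(-1)^{i-w}\binom{4-w}{i-w}(\tau/4)^i=p^w(1-p)^{4-w},$$

as required. Every $\kappa(z|v)$ is a multiple of $2^{-8}$. So $z$ can be computed from eleven bits, namely $\xi_0,\xi_1,\xi_2$ and eight fair bits.

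Any map from eleven bits to four needs at most 180 multiplications. To see this, form all 120 products of two or more of the first seven bits, with one multiplication each. Every function of those seven bits is then available by additions. Each output is chosen among 16 such functions according to the last four bits, using 15 selectors of the form $a+c(a+a')$.

For general $p\le1/2$, write $p=r/8+p'/2$ with $r\in\{0,1,2,3\}$ and $p'\in[0,1/4]$. Generate four Bernoulli$(p')$ bits as above. For each, use three new fair bits to draw $J$ uniformly from $\{0,\dots,7\}$. Output $1$ if $J<r$, the Bernoulli$(p')$ bit if $J\ge4$, and $0$ otherwise. A function of four bits needs at most 11 multiplications, so the total is at most $180+44=224$. For $p>1/2$, complement the outputs of the circuit for $1-p$.

*Step 2: recursion.* We claim that, for every $p$, one can produce $4^D$ i.i.d. Bernoulli$(p)$ bits with at most $3^D$ biased inputs and at most $224(4^D-3^D)$ multiplications. For $D=0$, use a single biased input.

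Given the claim for $D$, apply it three times, with independent inputs, to obtain $4^D$ copies of each of the three bits that Step 1 needs. Then apply Step 1 to each of the $4^D$ triples. This uses at most $3^{D+1}$ biased inputs, and the number of multiplications is at most

$$3\cdot224(4^D-3^D)+224\cdot4^D=224(4^{D+1}-3^{D+1}).$$

*Step 3: $K$ letters.* Take independent bits $b_1,\dots,b_{K-1}$ with

$$\Pr\{b_l=1\}=\frac{P(l)}{P(l)+\dots+P(K)},$$

where $0/0=0$. The first index $l$ with $b_l=1$, taken to be $K$ if there is none, has law $P$. Over $\mathrm{GF}(2)$, put $\pi_0=1$, $\pi_l=\pi_{l-1}(1+b_l)$ for $1\le l<K$, and $\pi_K=0$. The indicator of letter $l$ is $\pi_{l-1}+\pi_l$. This takes fewer than $K$ multiplications per sample.

Generating $N$ copies of each $b_l$ by Step 2 gives at most $225KN$ multiplications and at most $K3^D$ biased inputs in all. ∎

## Appendix C

Property (P) follows from the argument of Chor and Goldreich [18] for two-source extractors. Take $d$ large enough that $2^d\ge s=d^4$. A law with all probabilities at most $1/s$ is a mixture of uniform laws on sets of size $s$. It therefore suffices to verify (P) for such uniform laws.

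Choose the values of $\varphi$ independently and uniformly. Fix two positions, the other $L-2$ arguments, two sets of size $s$, and a value $\theta$. By Hoeffding's inequality, the probability that $\varphi=\theta$ on more than a fraction $2/d$ of the $s^2$ resulting points is at most

$$\exp(-2s^2/d^2)=\exp(-2d^6).$$

There are at most $L^2\,2^{dL}\,2^{2d^5}d$ such choices. For fixed $L$ and large $d$, the union bound is less than one, so a function with property (P) exists.
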